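# The Cost of a Constant Threshold in Ordered Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive SeqStep applies a single p-value threshold to an initial segment of an ordered list of hypotheses, whereas the optimal threshold varies along the list. We determine exactly how much power this restriction can cost. We work in the varying coefficient two-groups model of Lei and Fithian (2016), with uniform nulls, a decreasing non-null probability and a common decreasing non-null density, and we measure power by its limit in probability. Suppose Adaptive SeqStep, with its parameters tuned to the model, has power $P$. Then no procedure that controls the false discovery rate under independence has power above an explicit function $\Phi(P)$. The bound is sharp for every $P$ and every target level. It equals $P\log(e/P)$ for $P\ge 1/e$ and is asymptotic to $\sqrt P$ as $P\to0$, and the worst-case loss of power is exactly $1/e$. By contrast, Selective SeqStep, accumulation tests and the Storey-BH procedure can all be powerless when the optimal power is arbitrarily close to one. The proof rests on a sharp inequality between rectangular and likelihood ratio tests for two independent observations.

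## 1 Introduction

A multiple testing procedure takes p-values $p_1,\dots,p_n$ for null hypotheses $H_1,\dots,H_n$ and makes $R$ rejections, of which $V$ are false. Following Benjamini and Hochberg (1995), we ask that the false discovery rate (FDR) be at most a target level $q\in(0,1)$, where

$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}.$$

When the hypotheses are listed from most to least promising, procedures can be grouped by the shape of their rejection region in the plane of p-value and position. The Benjamini–Hochberg (BH) procedure ignores position, and accumulation tests (G'Sell et al., 2016; Li & Barber, 2017) reject an entire initial segment. Both use strips. Selective SeqStep (Barber & Candès, 2015) and Adaptive SeqStep (Lei & Fithian, 2016) use rectangles, as does independent filtering (Bourgon et al., 2010). Later methods use curved regions. These include IHW (Ignatiadis et al., 2016), AdaPT (Lei & Fithian, 2018), SABHA (Li & Barber, 2019) and the method of Cao et al. (2022).

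Lei and Fithian (2016) computed the asymptotic power of Adaptive SeqStep and suggested letting its threshold vary. It is now well understood that the best thresholds follow a level curve of the local FDR (Sun & Cai, 2007; Lei & Fithian, 2018; Cao et al., 2022). These results identify the best region, but they do not say how much better than a rectangle it can be. To our knowledge, no bound that holds uniformly over models has been given.

We find the best such bound for varying coefficient two-groups (VCT) models whose non-null probability and non-null density are decreasing. Optimally tuned Adaptive SeqStep is always within $1/e$ of the best attainable asymptotic power, and it has positive asymptotic power whenever any valid procedure does.

Section 2 reviews the procedures. Section 3 expresses asymptotic power geometrically and states the inequality behind our results. Section 4 gives the exact comparison, describes the least favorable models, and shows that the other strip and rectangle procedures of Section 2 have no similar guarantee. Section 5 concludes. Proofs are in the appendices.

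## 2 Ordered Testing and Valid Procedures

Let $R(s,k)=\sum_{i\le k}I(p_i\le s)$ and $A(\lambda,k)=\sum_{i\le k}I(p_i>\lambda)$. For $0<s\le\lambda<1$, define

$$\widehat{\mathrm{FDP}}(s,k;\lambda)=\frac{s}{1-\lambda}\cdot\frac{1+A(\lambda,k)}{R(s,k)\vee1}.$$

Adaptive SeqStep (AS) fixes $s$ and $\lambda$, finds the largest $k$ with $\widehat{\mathrm{FDP}}\le q$, and rejects $\{i\le k:p_i\le s\}$. Selective SeqStep (SS) is the case $\lambda=s$. The Storey-BH (SBH) procedure of Storey et al. (2004) instead fixes $k=n$ and maximizes $s$. An accumulation test (AT) fixes $h\ge0$ with $\int_0^1h=1$ and rejects the longest initial segment on which the average of $h(p_i)$ is at most $q$.

We call a procedure **valid** if, for every $n$, it has $\mathrm{FDR}\le q$ whenever the p-values are independent and the null p-values are uniform. AS is valid (Lei & Fithian, 2016, Theorem 1). A valid procedure may be randomized, need not use thresholds, and may be designed with the true model in mind.

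## 3 Asymptotic Power and Feasible Regions

### 3.1 Regular VCT Models

**Definition 1.** In a *regular VCT model* the pairs $(H_i,p_i)$ are independent, and $H_i$ is non-null with probability $\pi(i/n)$, where $\pi:[0,1]\to[0,1]$ is Lipschitz and strictly decreasing. Null p-values are uniform. Non-null p-values have distribution function $F_1$, whose density $f_1$ is continuous and strictly decreasing on $(0,1]$.

Write

$$\Pi(t)=\frac1t\int_0^t\pi(u)\,du,\qquad \nu_\lambda=\frac{1-F_1(\lambda)}{1-\lambda},\qquad \nu=f_1(1),$$

so that $\nu_\lambda\downarrow\nu$ as $\lambda\uparrow1$. Our assumptions are somewhat stronger than those of Lei and Fithian (2016), who need only $\Pi$ to decrease.

Let $\mathrm{Pow}$ be the fraction of non-nulls that are rejected. A procedure has *asymptotic power at least* $\beta$ if $\mathbb P(\mathrm{Pow}\ge\beta-\epsilon)\to1$ for every $\epsilon>0$. Let $\beta_{\rm opt}$ be the supremum of such $\beta$ over all valid procedures. Let $\beta_{\rm AS}$ be the supremum over AS procedures with fixed $(s,\lambda)$.

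**Remark 1.** Expected power is a different criterion, which we do not study. It can be increased by rejecting a very large set with small probability (Heller & Rosset, 2021; Nie & Wu, 2023).

### 3.2 Asymptotic Power for AS and for the Best Procedure

Theorem 2 of Lei and Fithian (2016) shows that in a regular model the power of AS converges to $F_1(s)\int_0^{t^*}\pi/\Pi(1)$. Here $t^*$ is the largest $t$ satisfying

$$\frac{F_1(s)}{s}\ \ge\ \frac{(1-q)(1-\Pi(t))}{q\,\Pi(t)}+\frac{\nu_\lambda}{q},\tag{1}$$

and $t^*=0$ if there is none. Condition (1) says that the limit of $\widehat{\mathrm{FDP}}(s,\lfloor nt\rfloor;\lambda)$ is at most $q$.

To extend this condition to a Borel region $D\subset[0,1]^2$ of pairs $(p,t)$, put $c(t)=\{(1-q)(1-\pi(t))+\nu\pi(t)\}/q$ and

$$M(D)=\frac1{\Pi(1)}\int_D f_1(p)\pi(t)\,dp\,dt,\qquad C(D)=\frac1{\Pi(1)}\int_Dc(t)\,dp\,dt .$$

Call $D$ **feasible** if $C(D)\le M(D)$. For a rectangle $[0,s]\times[0,t]$, this is (1) with $\nu$ in place of $\nu_\lambda$. A *down-set* is a Borel subset of $[0,\infty)^2$ that is closed under decreasing either coordinate.

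**Proposition 1.** *In a regular VCT model, $\beta_{\rm opt}$ is the maximum of $M(D)$ over feasible regions, and a down-set attains it. Also, $\beta_{\rm AS}$ is the maximum of $M$ over feasible rectangles $[0,s]\times[0,t]$.*

The first assertion is a version of the known optimality of local FDR thresholding. Appendix A gives a proof for our notions of validity and power.

Now change coordinates by setting

$$x=p,\qquad y=\frac1{\Pi(1)}\int_0^tc,\qquad F=F_1,\qquad G(y)=\frac1{\Pi(1)}\int_0^t\pi .\tag{2}$$

Then $C$ becomes area, which we write as $|\cdot|$, and $M$ becomes the product measure $F\otimes G$. The function $G$ is concave because its slope $\pi/c$ is decreasing.

### 3.3 An Inequality for Product Measures

A *profile* is a continuous, concave, nondecreasing function $[0,\infty)\to[0,1]$ that eventually equals 1. We identify it with the distribution it defines, which may have an atom at 0. Put

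$$\gamma(K)=\begin{cases}0,&1\le K\le2,\\[2pt] K-1-\dfrac1{K-1}-2\log(K-1),&K\ge2.\end{cases}$$

**Theorem 1.** *Let $0<P<1$, $\alpha>0$ and $1\le K\le1/P$. Let $F,G$ be profiles with $F(x)G(y)\le P$ whenever $xy=\alpha$. Then every down-set $D$ with $|D|\le K\alpha$ satisfies*

$$(F\otimes G)(D)\le P\max\{K,\ 1+\log(1/P)+\gamma(K)\}.\tag{3}$$

*For each $(P,\alpha,K)$, the right side is the supremum of the left side over such $F,G,D$, even if we require $F(0)=G(0)=0$.*

The proof is given in Appendix B.

**Remark 2.** Take $F,G$ to be the ROC curves of two independent observations. A rectangle is then the AND rule of decentralized detection (Tenney & Sandell, 1981). With $K=1$, Theorem 1 says that if the best AND rule has power $P$, the Neyman–Pearson test of the same level has power at most $P\log(e/P)$. The closest work we know is that of Gül (2025), who studies worst-case losses from decentralization and also works with piecewise linear ROC curves. We are not aware of (3) in that literature.

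## 4 Power Comparisons

### 4.1 AS versus the Best Valid Procedure

In the coordinates $u=F(x)$, $v=G(y)$, power is area in the unit square. A down-set that contains no rectangle of area above $P$ lies under the hyperbola $uv=P$, so its area is at most $P\log(e/P)$. This suggests a bound on $\beta_{\rm opt}$. It is not a proof, because a rectangle inside a feasible region need not be feasible. The suggested bound turns out to be correct for $P\ge1/e$ and false for $0<P<1/e$.

Define a continuous, strictly increasing function $\Phi:[0,1]\to[0,1]$ by

$$\Phi(P)=\begin{cases}P\log(e/P),&1/e\le P\le1,\\[2pt] \ell(1+\ell)e^{-\ell},&P=\ell^2e^{-\ell},\quad0\le\ell\le1.\end{cases}$$

**Theorem 2.** *For every $q\in(0,1)$ and every regular VCT model,*

$$\beta_{\rm AS}\le\beta_{\rm opt}\le\Phi(\beta_{\rm AS}).$$

*For every $q,P\in(0,1)$, there is a sequence of regular VCT models along which $(\beta_{\rm AS},\beta_{\rm opt})\to(P,\Phi(P))$. In particular, the supremum of $\beta_{\rm opt}-\beta_{\rm AS}$ over regular models is $1/e$.*

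The proof is given in Appendix C. Some values of $\Phi$ are shown below.

| $P$ | 0.01 | 0.1 | 0.25 | $1/e$ | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|---|
| $\Phi(P)$ | 0.105 | 0.361 | 0.600 | $2/e$ | 0.847 | 0.950 | 0.995 |

For example, if some valid procedure has asymptotic power 95%, then some AS procedure has asymptotic power 70%.

At the other end, $\Phi(P)\sim\sqrt P$ as $P\to0$, so a constant threshold can square the power. A loss of that order disappears if the competitor must use a smaller target level.

**Corollary 1.** *Consider a regular VCT model and levels $0<q'<q<1$. If $\beta_{\rm AS}=P>0$ at level $q$, then at level $q'$,*

$$\beta_{\rm opt}\le\frac{P\log(e/P)}{1-q'/q}.$$

### 4.2 Least Favorable Models

Up to smoothing, the models that approach the bound have

$$F_1(p)=\xi p^\eta+(1-\xi)p,\qquad\eta\to0 .$$

For $P\ge1/e$ we take $\xi=1$. The non-null p-values and the prior odds then both range over many orders of magnitude. In the $(u,v)$ square, the optimal region fills the area under the hyperbola, while AS must choose one rectangle inside it.

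For $P<1/e$ we take $\xi=\ell^2$, so there is also a population of weak signals. A nearly optimal region collects very strong signals from far down the list, at almost no cost in false discoveries. It spends the resulting slack on rejecting essentially all of an initial block. No single threshold can do both.

### 4.3 SS, AT and SBH

**Proposition 2.** *For every $q,\epsilon\in(0,1)$, there is a regular VCT model with $\beta_{\rm AS}\ge1-\epsilon$ in which the following all have $\mathrm{Pow}\to0$ in probability: SS with any fixed $s$, AT with any fixed $h$, SBH with any fixed $\lambda$, and BH.*

The proof is given in Appendix D. It is known that BH and AT can be powerless (Chi, 2007; Li & Barber, 2017; Lei & Fithian, 2016). The case of SS is the informative one here, since SS uses the same rectangles as AS. The guarantee of Theorem 2 therefore depends on separating $\lambda$ from $s$.

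## 5 Conclusions and Future Directions

In regular VCT models, the curve $\Phi$ gives the exact limit on what any valid procedure can gain over optimally tuned AS. It does not depend on the target level, the signal density, the signal strength or the quality of the ordering.

Our result isolates the cost of the rectangular shape. Both competitors are tuned to the model, and we claim nothing for a default such as $s=q$. The proof also uses the product structure in (2), which is lost if the non-null distribution changes along the list.

It would be interesting to find the corresponding curve for thresholds that take a fixed number of values, and for boxes built from several independent covariates.

## Appendix A: Proof of Proposition 1

**Rectangles.** Since $\nu_\lambda\ge\nu$, the limiting rectangle of AS is feasible. Conversely, take a feasible rectangle with $s,t>0$. The ratio $F_1(s)/s$ is strictly decreasing, so after lowering $s$ slightly, (1) holds for $\lambda$ near 1. This proves the formula for $\beta_{\rm AS}$. The maximum exists by compactness.

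**General regions.** Let $\rho(\alpha)=\max\{M(D):C(D)\le\alpha\}$. The ratio $f_1\pi/c$ decreases in both coordinates and has null level sets. By the Neyman–Pearson lemma, down-sets attain $\rho$. Moreover $\rho(0)=0$, and $\rho$ is continuous, concave, and strictly concave until it reaches 1. The maximum of $M$ over feasible regions is therefore

$$\beta^*=\max\{\alpha\in[0,1]:\rho(\alpha)\ge\alpha\},$$

and $\rho(\alpha)>\alpha$ for $0<\alpha<\beta^*$.

**Attainability.** Fix such an $\alpha$ and a down-set $\{p\le s(t)\}$ with $C\le\alpha<M$. Put $s_i=s(i/n)\wedge\lambda$ and $W=\sum_is_iI(p_i>\lambda)$. Reject $\{i:p_i\le s_i\}$ if

$$1+W\le q(1-\lambda)\,\#\{i:p_i\le s_i\},$$

and reject nothing otherwise. This uses a weighted Storey estimate, as in Ramdas et al. (2019). With $W_{-i}$ denoting $W$ without its $i$th term, independence gives

$$\mathrm{FDR}\le q\sum_{i\text{ null}}\mathbb E\frac{(1-\lambda)I(p_i\le s_i)}{1+W_{-i}}=q\sum_{i\text{ null}}\mathbb E\frac{s_iI(p_i>\lambda)}{1+W_{-i}}\le q,$$

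because $1+W_{-i}\ge W$. For $\lambda$ near 1, the law of large numbers shows that the rejection condition holds with probability tending to one, and that the limiting power exceeds $\alpha$. Thus $\beta_{\rm opt}\ge\beta^*$.

**Converse.** Suppose a valid procedure with rejection set $\mathcal S$ has asymptotic power at least $\beta>\beta^*$. Then $\rho(\beta)<\beta$. A supergradient $\mu$ of $\rho$ at $\beta$ lies in $[0,1)$ and satisfies

$$J:=\frac1{\Pi(1)}\int_{[0,1]^2}(f_1\pi-\mu c)_+=\rho(\beta)-\mu\beta<(1-\mu)\beta .$$

The inequality $J<(1-\mu)\beta$ survives a small increase of $\mu$, so assume $\mu>0$. Write $\pi_i=\pi(i/n)$, $c_i=c(i/n)$, $m_i=1-\pi_i+\pi_if_1(p_i)$, and

$$T=\sum_{i\in\mathcal S}\frac{\pi_if_1(p_i)}{m_i},\qquad U=\sum_{i\in\mathcal S}\frac{c_i}{m_i}.$$

Given the p-values and any randomization, the hypotheses are independent. So the number of true discoveries is $T+o_p(n)$, and $T\ge n\Pi(1)\beta-o_p(n)$. Also,

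$$T-\mu U\le\sum_{i\le n}\frac{(\pi_if_1(p_i)-\mu c_i)_+}{m_i}=n\Pi(1)J+o_p(n),$$

since the summands are independent and lie in $[0,1]$. Hence, for some $\epsilon>0$, we have $U-T\ge\epsilon n$ with probability tending to one.

Now consider the model with non-null probability $(1-\nu)\pi$ and non-null density $(f_1-\nu)/(1-\nu)$. It gives the p-values the same law (compare Genovese & Wasserman, 2004). In that model, $V-qR=q(U-T)+o_p(n)$. Its FDP thus exceeds $q+q\epsilon/2$ with probability tending to one, contradicting validity. ∎

## Appendix B: Proof of Theorem 1

Rescale so that $\alpha=1$. For the upper bound we may assume $K>1$, since $K=1$ follows by a limit. Write

$$m=F\otimes G,\qquad L=\log(1/P),\qquad\tau=\log K\le L,\qquad Q(y)=F(1/y)G(y).$$

Call a pair of profiles *admissible* if $Q\le P$. Sections of a down-set are initial intervals. Hence $m(D)$ is nondecreasing in each of $F,G$ and continuous under uniform convergence.

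We first reduce to piecewise linear profiles, then remove $D$ from the problem, and finally solve a one-dimensional rearrangement problem.

### B.1 Reduction to Piecewise Linear Profiles

**Lemma 1.** *It suffices to prove (3) for admissible pairs with points $0<y_0<\dots<y_N$ such that:*

- *$Q(y_i)=P$ for all $i$;*
- *$P=G(y_0)<\dots<G(y_N)=1$;*
- *$G$ is affine on each $[y_{i-1},y_i]$, and $F$ is affine on each $[1/y_i,1/y_{i-1}]$.*

*Proof.* Among admissible pairs lying above the given one, choose one that maximizes $\int_0^\infty(F(x)+G(x))e^{-x}dx$. It exists by Helly's selection theorem, with values at 0 defined by continuity. Rename it $(F,G)$. Neither profile can now be raised without losing admissibility.

Let $y_-=1/\min\{x:F(x)=1\}$ and $y_+=\min\{y:G(y)=1\}$. Since $P<1$, we have $0<y_-<y_+<\infty$. The function $Q$ is nondecreasing below $y_-$ and nonincreasing above $y_+$, so it attains its maximum. That maximum is $P$, or else we could raise $G$ to $\min\{1,(1+\eta)G\}$. Let $Z=\{y:Q(y)=P\}$, and let $(y',y'')$ be a component of $(0,\infty)\setminus Z$.

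For a compact interval $[a,b]\subset(0,\infty)$, define $G^+$ as follows. Outside $[a,b]$ it equals $G$. Inside, it is the minimum of the supporting line at $a$ with slope $G'(a-)$ and the supporting line at $b$ with slope $G'(b+)$. This is a profile above $G$.

If $[a,b]\subset(y',y'')$, replacing $G$ by $(1-\eta)G+\eta G^+$ preserves admissibility for small $\eta$. So $G=G^+$, and $G$ is piecewise affine on $(y',y'')$ with at most one kink. The same holds for $F$ on $(1/y'',1/y')$.

Consider an endpoint of the component that lies in $(0,\infty)$. On its inner side, $Q$ has the form $A_0+A_1y+A_2/y$ with nonnegative coefficients, and so is convex. It equals $P$ at the endpoint and is smaller inside, so its inner derivative there is nonzero. This has two consequences.

(a) Near the endpoint, $P-Q$ is at least a positive multiple of the distance to it.

(b) At the endpoint, $G(y)$ and $F(1/y)$ are not both differentiable, since $Q$ has a maximum there.

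Suppose $0<y'<y''<\infty$. By (a), the perturbation above remains admissible with $[a,b]=[y',y'']$. Thus $G=G^+$ for this interval, and likewise for $F$. Each of $G(y)$ and $F(1/y)$ is then differentiable at one endpoint at least, and at both if it has an interior kink. By (b), neither has an interior kink.

Suppose $y''=\infty$. Then $P-Q$ is bounded away from zero on $(y',\infty)$ outside any neighborhood of $y'$. The same perturbation argument shows that, on $[y',\infty)$, $G$ is the minimum of 1 and its left tangent at $y'$. It also shows that, on $[0,1/y']$, $F$ equals its right tangent at $1/y'$. If $y'<y_+$, this contradicts (b).

So, whether or not there is an unbounded component, $Z$ contains a point at least as large as $y_+$. Monotonicity of $Q$ gives $y_+\in Z$. By symmetry, $y_-\in Z$.

Finally, choose $y_-=y_0<\dots<y_N=y_+$ in $Z$ so that every gap is either a component of the complement of $Z$ or shorter than $\eta$. Interpolate $G$ linearly between the $y_i$, and $F$ between the $1/y_i$. The resulting pair has the stated properties and converges uniformly to $(F,G)$ as $\eta\to0$. ∎

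Fix such a pair. Put $u_i=y_i/y_{i-1}$ and $v_i=G(y_i)/G(y_{i-1})$, so that $1<v_i\le u_i$ by concavity. Define

$$a_i=\frac{v_i-1}{u_i-1},\qquad b_i=\frac{1-1/v_i}{1-1/u_i},\qquad0<a_i\le b_i\le1 .$$

On the $i$th piece, $yG'(y)/G(y)$ equals $a_i$ at $y_{i-1}$ and $b_i$ at $y_i$. Similarly, $xF'(x)/F(x)$ equals $b_i$ at $1/y_{i-1}$ and $a_i$ at $1/y_i$. Concavity of $G$ gives $a_{i+1}\le b_i$, and concavity of $F$ gives $b_{i+1}\ge a_i$. Thus *consecutive intervals $[a_i,b_i]$ intersect*.

If some $b_i=1$, then $a_i=1$, and so all the intervals equal $\{1\}$. In that case $F(x)=\min(y_0x,1)$, $G(y)=\min(y/y_N,1)$ and $y_0/y_N=P$. Hence $m(D)\le PK$, and we are done.

Otherwise let $\sigma(w)=1/(1+e^{-w})$ and $I_i=\sigma^{-1}([a_i,b_i])$. From $(1-a_i)/(1-b_i)=v_i$ and $b_i/a_i=u_i/v_i$ we get

$$|I_i|=\log u_i,\qquad\int_{I_i}\sigma=\log v_i,\qquad\int_{I_i}\sigma(1-\sigma)=b_i-a_i .$$

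Let $\Omega$ be the disjoint union of the $I_i$, with Lebesgue measure and coordinate $w$. We will use two facts:

$$\int_\Omega\sigma=L,\qquad\text{and the ordinary union }\textstyle\bigcup_iI_i\text{ is an interval.}\tag{4}$$

### B.2 Removing the Region

Put $d_i=a_ib_i$. Let $d^*$ be the decreasing rearrangement of the function on $\Omega$ that equals $d_i$ on $I_i$. Its domain contains $[0,\tau]$, since $|\Omega|>L\ge\tau$.

**Lemma 2.** *We have*

$$\frac{m(D)}P\le1+L-\int_\Omega\sigma^2+\int_0^\tau d^*(r)e^r\,dr .\tag{5}$$

*Proof.* Let $B=\{xy\le1\}$. On the $i$th piece, $F'(1/y)G'(y)=Pd_i$, and the affine piece of $F$ has intercept $(1-b_i)F(1/y_{i-1})$. Since $(1-b_i)(v_i-1)=b_i-a_i$,

$$\frac{m(B)}P=\frac1P\int F(1/y)\,dG(y)=1+\sum_i(b_i-a_i)+\sum_id_i|I_i| .\tag{6}$$

For $\mu>0$, let $D_\mu=\{x,y>0:F'(x)G'(y)>P\mu\}$, using right derivatives. Any mass on the axes belongs to $B$, so

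$$\frac{m(D)-m(B)}P\le\int_0^\infty\big(|D\cap D_\mu|-|B\cap D_\mu|\big)\,d\mu .$$

Up to finitely many points, $\{y:(1/y,y)\in D_\mu\}$ is a finite union of disjoint closed intervals. Their logarithmic lengths $z_j$ sum to $z=\sum_{i:d_i>\mu}|I_i|$.

If $(x,y)\in D_\mu\setminus B$, monotonicity of the density forces $[1/x,y]$ to lie in one of these intervals. Therefore

$$|D_\mu\setminus B|\le\sum_j(e^{z_j}-1-z_j)\le e^z-1-z .$$

If $z>0$, let $y'$ be the smallest endpoint of the intervals. Up to a null set, $B\cap D_\mu$ contains $[0,1/y']\times[0,y']$, together with the rows $\{x\le1/y\}$ for $y$ in the intervals. So $|B\cap D_\mu|\ge1+z$. Whether or not $z>0$, it follows that

$$|D\cap D_\mu|-|B\cap D_\mu|\le\min(K,e^z)-1-z .$$

The integral of the right side over $\mu$ is $\int_0^\tau d^*(r)e^rdr-\sum_id_i|I_i|$. Add (6) and use $\sum_i(b_i-a_i)=L-\int_\Omega\sigma^2$. ∎

### B.3 Rearrangement

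Let $\Lambda(z)=\int_0^z\min(1,1/v)\,dv$, and for $0\le\xi\le1$ define

$$\Psi(\xi)=\frac{K(1-\xi)}{1+(K-1)\xi}+\Lambda(\xi/P).$$

**Lemma 3.** *The right side of (5) is at most $\max_{0\le\xi\le1}\Psi(\xi)$.*

*Proof.* Choose $w_0$ so that $\Omega_+=\{w>w_0\}$ has measure $\tau$, and let $\Omega_-=\Omega\setminus\Omega_+$. By (4), $w_0$ is interior to $\bigcup_iI_i$, and

$$|\{w>w'\}|\le(\tau+w_0-w')_+\qquad\text{for }w'\ge w_0.\tag{7}$$

Put $a=\sigma(w_0)$, $b=\sigma(w_0+\tau)$ and $\delta=\int_{w_0}^{w_0+\tau}\sigma=\log\frac{1-a}{1-b}$. We use the identity

$$\int_0^{w''-w'}\sigma(w''-r)^2e^r\,dr=\sigma(w')\sigma(w'')\,(e^{w''-w'}-1),\tag{8}$$

which follows by taking $e^r$ as the variable of integration.

*The last term of (5).* Select intervals $I_i$ in decreasing order of $d_i$ until their total length is $\tau$, keeping only the upper part of the last one if necessary. Call the selected set $E\subset\Omega$.

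Place the selected intervals end to end on $[0,\tau]$, in decreasing order of their lower endpoints, and traverse each one downward at unit speed. Let $w(r)$ be the coordinate at position $r$. Since $e^r$ is increasing, the decreasing arrangement of the $d_i$ minimizes the integral against $e^r$. Together with (8), this gives

$$\int_0^\tau d^*(r)e^rdr\le\int_0^\tau\sigma(w(r))^2e^rdr .$$

We claim that $w(r)\le w_0+\tau-r$. Let $w'$ be the lower endpoint of the interval being traversed. That interval ends at position $r+w(r)-w'\le\tau$, which proves the claim if $w'\le w_0$. If $w'>w_0$, that interval and all earlier ones lie in $\{w\ge w'\}$. Then (7) gives $r+w(r)-w'\le\tau+w_0-w'$, which again proves the claim.

Write $e^r=1+(e^r-1)$. Since $|E|=|\Omega_+|$, we have $\int_E\sigma^2\le\int_{\Omega_+}\sigma^2$. The claim and (8) now give

$$\begin{aligned}\int_0^\tau d^*(r)e^rdr&\le\int_{\Omega_+}\sigma^2+\int_0^\tau\sigma(w_0+\tau-r)^2(e^r-1)\,dr\\&=\int_{\Omega_+}\sigma^2+(K-1)ab-\delta+(b-a).\end{aligned}\tag{9}$$

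*The integral over $\Omega_-$.* By (7), $\int_{\Omega_+}\sigma\le\delta$. So the measure $\sigma(w)\,dw$ gives $\Omega_-$ mass at least $L'=L-\delta>0$.

Let $0<v<a$. By (4), the set $\Omega_-\cap\{\sigma>v\}$ either is all of $\Omega_-$ or covers $(\sigma^{-1}(v),w_0)$. Its mass is therefore at least $\min\{L',\log\frac{1-v}{1-a}\}$. Integrating over $v$,

$$\int_{\Omega_-}\sigma^2\ge\int_0^{L'}\big(1-(1-a)e^r\big)_+dr=L'+(1-a)-\Lambda\Big(\frac{1-b}P\Big),\tag{10}$$

where we used $(1-a)e^{L'}=(1-b)/P$.

By (9) and (10), the right side of (5) is at most $b+(K-1)ab+\Lambda((1-b)/P)$. Since $a=b/\{b+K(1-b)\}$, this equals $\Psi(1-b)$. ∎

It remains to maximize $\Psi$. On $[0,P]$ it is convex, with $\Psi(0)=K$. On $[P,1]$ it equals $1+L+\psi(\xi)$, where

$$\psi(\xi)=\frac{K(1-\xi)}{1+(K-1)\xi}+\log\xi .$$

The derivative $\psi'(\xi)$ has the sign of $(1-\xi)(1-(K-1)^2\xi)$. Thus $\psi$ is maximized on $(0,1]$ at $\xi^*=\min\{1,(K-1)^{-2}\}$, and $\psi(\xi^*)=\gamma(K)$. This proves (3).

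### B.4 Sharpness

The choice $F(x)=\min(x,1)$, $G(y)=\min(Py,1)$, $D=[0,1]\times[0,K]$ attains $PK$. This suffices if $\xi^*<P$, because then

$$1+L+\gamma(K)=K-\frac1{K-1}+\log\frac{\xi^*}{P}<K .$$

Otherwise let $\xi=\xi^*\ge P$, with $\xi=1$ when $K=1$. For small $\eta>0$, take

$$F(x)=\min\{1,\ \xi x^\eta+(1-\xi)x\},\qquad G(y)=\min\Big\{1,\ \frac{P}{\xi y^{-\eta}+(1-\xi)y^{-1}}\Big\}.$$

A weighted harmonic mean of the concave increasing functions $y^\eta$ and $y$ is concave and increasing. So this is an admissible pair, and both profiles vanish at 0. The function $G$ reaches 1 at some $\bar y\in[1/P,P^{-1/\eta}]$. The down-set

$$D=\big([0,1-\eta L/K]\times[0,K]\big)\ \cup\ \{K<y\le\bar y,\ 0\le x\le\eta^2/y\}$$

has area at most $K-\eta L+\eta^2\log\bar y\le K$.

For $K\le y\le\bar y$, we have $F(\eta^2/y)\ge\eta^{2\eta}\xi y^{-\eta}$. If $y\le1/\eta$, then $\xi y^{-\eta}\ge\xi\eta^\eta$. If $y>1/\eta$, then $\xi y^{-\eta}\ge P/G(y)-\eta$. Hence, uniformly in $y$ as $\eta\to0$,

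$$F(\eta^2/y)\ge\min\{\xi,P/G(y)\}-o(1).$$

Also $G(K)\to v_0=PK/\{1+(K-1)\xi\}$, and $v_0\le P/\xi\le1$. Therefore

$$\liminf_{\eta\to0}m(D)\ge v_0+\int_{v_0}^1\min(\xi,P/v)\,dv=P\Psi(\xi)=P\{1+L+\gamma(K)\}.\qquad∎$$

## Appendix C: Proofs of Theorem 2 and Corollary 1

The function $K-\gamma(K)$ increases strictly from 1 to $\infty$. For $P\in(0,1)$, let $K_P$ solve

$$K-\gamma(K)=1+\log(1/P).$$

If $P\ge1/e$, then $K_P=1+\log(1/P)$. If $P\le1/e$, then $K_P=1+1/\ell$, where $P=\ell^2e^{-\ell}$. In both cases $\Phi(P)=PK_P$.

**Upper bound.** We have $\beta_{\rm AS}\le\beta_{\rm opt}$ because AS is valid. Assume $\beta_{\rm AS}<1$ and fix $\alpha\in(\beta_{\rm AS},1)$. Use the coordinates (2), extending $F$ and $G$ by the value 1.

On $xy=\alpha$ we have $F(x)G(y)<\alpha$, since otherwise a feasible rectangle would have power at least $\alpha$. The supremum $P'$ of this product is attained, so $0<P'<\alpha$.

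Suppose $\beta_{\rm opt}>\Phi(\alpha)$, and set $K=\beta_{\rm opt}/\alpha$. Then $K_\alpha<K<1/P'$. By Proposition 1, some down-set has area at most $K\alpha$ and mass $\beta_{\rm opt}$. The right side of (3) is strictly increasing in $P$, so Theorem 1 applied with $P'$ gives

$$\beta_{\rm opt}<\alpha\max\{K,\ 1+\log(1/\alpha)+\gamma(K)\}=\alpha K=\beta_{\rm opt},$$

a contradiction. Now let $\alpha\downarrow\beta_{\rm AS}$.

**Sharpness.** Fix $P\in(0,1)$ and $K\in(1,K_P)$. Choose $\alpha>P$ so close to $P$ that $K\alpha<P\{1+\log(1/P)+\gamma(K)\}$. Theorem 1 supplies profiles vanishing at 0 and a down-set $D$ with

$$\sup_{xy=\alpha}F(x)G(y)<\alpha,\qquad|D|\le K\alpha<(F\otimes G)(D).\tag{11}$$

These inequalities survive small uniform perturbations of $F$ and $G$. We may therefore assume that the densities are smooth and strictly decreasing on their supports $[0,\bar x]$ and $[0,\bar y]$, with $F'(\bar x)=0$. An area-preserving rescaling of the axes makes $\bar x=1$.

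With $\theta=q/(1-q)$, define a model by

$$F_1=F,\qquad t(y)=\frac{G(y)+\theta y}{1+\theta\bar y},\qquad\pi(t(y))=\frac{G'(y)}{G'(y)+\theta}.$$

It is regular and has $\nu=0$. Moreover $\pi\,dt=dG/(1+\theta\bar y)$ and $c\,dt=dy/(1+\theta\bar y)$, so (2) returns $F$ and $G$.

The ratio $F(x)G(y)/(xy)$ is nonincreasing in each variable. By (11), no rectangle with $xy\ge\alpha$ is feasible, and every smaller rectangle has power below $\alpha$. Thus $\beta_{\rm AS}\le\alpha$. Also by (11), the part of $D$ inside $[0,1]\times[0,\bar y]$ is feasible, so $\beta_{\rm opt}>K\alpha$.

Let $K\uparrow K_P$ and $\alpha\downarrow P$. Together with the upper bound, this gives $(\beta_{\rm AS},\beta_{\rm opt})\to(P,\Phi(P))$.

Finally, $\Phi(P)-P=\ell e^{-\ell}$ for both $P=e^{-\ell}$ and $P=\ell^2e^{-\ell}$, where $0\le\ell\le1$. The maximum is $1/e$. ∎

**Proof of Corollary 1.** Let $\beta'$ be the optimal power at level $q'$. The function $c$ at level $q$ is at most $q'/q$ times its value at level $q'$. So in the coordinates (2) for level $q$, some down-set has mass $\beta'$ and area at most $q'\beta'/q$.

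Assume $P<1$, since otherwise the claim is trivial. Take $\alpha\in(P,1)$ as above and $K=\max\{1,q'\beta'/(q\alpha)\}$. Theorem 1 and the inequality $\gamma(K)\le K-1$ give

$$\beta'\le\alpha K+\alpha\log(1/\alpha)\le\frac{q'}{q}\beta'+\alpha\log(e/\alpha).$$

Let $\alpha\downarrow P$. ∎

## Appendix D: Proof of Proposition 2

Fix $\bar\pi\in(0,1-q)$ and put $\bar f=(1-q)(1-\bar\pi)/(q\bar\pi)>1$. We may take $\epsilon$ small. Let $s_0=(1-\epsilon)/\bar f$. The density equal to $\bar f$ on $[0,s_0]$ and to $\epsilon/(1-s_0)$ afterwards gives $[0,1/\bar f]$ mass $1-\epsilon+O(\epsilon^2)$. Perturb it to a continuous, strictly decreasing density $f_1$ with

$$f_1(1)=0,\qquad f_1(0)<\bar f+\epsilon/2,\qquad F_1(s_0)>1-\epsilon,\qquad F_1(1/\bar f)<1-\epsilon/2 .$$

Choose a Lipschitz, strictly decreasing $\pi$ with $\pi(0)=\bar\pi$ that is close in $L^1$ to $\bar\pi I(t\le1/2)$. If it is close enough, then $[0,s_0]\times[0,1/2]$ is feasible with power above $1-\epsilon$, and

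$$\frac{(1-q)(1-\Pi(1))}{q\,\Pi(1)}>2\bar f>f_1(0).\tag{12}$$

For SS, the right side of (1) is at least $\bar f+\nu_s$. If $s\le1/\bar f$, this exceeds $\bar f+\epsilon/2>F_1(s)/s$. If $s>1/\bar f$, then $F_1(s)/s<\bar f$. So $t^*=0$ for every $s$.

For SBH, (12) shows that (1) fails at $t=1$ for every $s>0$. The same holds for BH, whose limiting condition is (1) with 1 in place of $\nu_\lambda$. The empirical distribution function converges uniformly, so both thresholds tend to zero in probability.

For AT, fix $t_0>0$. Uniformly in $k\ge nt_0$, the nulls alone contribute at least $1-\bar\pi-o_p(1)$ to $k^{-1}\sum_{i\le k}h(p_i)$. Since $1-\bar\pi>q$, the stopping index is $o_p(n)$. ∎
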